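# On a short proof of the dichotomy for the likelihood ratio test in non-parametric mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Volgushev showed that in Gaussian location and Poisson mixtures over a bounded parameter set, the non-parametric likelihood ratio statistic has a limit law if the null mixing distribution has finite support, and tends to infinity otherwise. We give a short proof of this theorem, including the form of the limit. Cauchy's integral formula expresses all scores as uniformly bounded linear functionals of one random vector in a Hilbert space. The central limit theorem for that vector and concavity of the logarithm then give the result. The argument also yields their multivariate convergence theorem and their general divergence theorem.

## 1 Introduction

Mixture models are a standard example of the failure of chi-square asymptotics for the likelihood ratio test (LRT); see Lindsay (1995) and Brazzale and Mameli (2024). When the mixing distribution is unrestricted, it is not even clear whether the statistic stays bounded.

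Let $\{p_\theta:\theta\in\Theta\}$, $\Theta\subseteq\mathbb R^d$, be densities with respect to a measure $\mu$. Let $\mathcal G$ consist of all probability measures on $\Theta$, and put $f_g:=\int p_\theta\,\mathrm dg(\theta)$. Fix $g_0\in\mathcal G$ and let $X,X_1,X_2,\dots$ be i.i.d. with density $f_0:=f_{g_0}$. The statistic of interest is
$$
L_n(\mathcal G,g_0):=\sup_{g\in\mathcal G}\ell_n(f_g)-\ell_n(f_0),\qquad \ell_n(f):=\sum_{i=1}^n\log f(X_i).
$$

Hartigan (1985) found that it diverges for Gaussian location mixtures when $\Theta=\mathbb R$ and $g_0$ is a point mass. Gassiat (2002) and Liu and Shao (2003) obtained limit laws for general models whose normalized scores form a Donsker class. Azaïs, Gassiat and Mercadier (2009) checked that condition for Gaussian and Poisson mixtures with bounded $\Theta$ and a point mass $g_0$.

Zhang and Volgushev (2025) settled the case of arbitrary $g_0$ and bounded $\Theta$: the statistic converges exactly when $g_0$ is finitely discrete. They expand the scores in Hermite or Poisson–Charlier polynomials and bound high moments by low ones through an induction. From this they deduce the Donsker property, and they then apply an empirical process expansion of the likelihood. The theorem reappears, with the same strategy and with consequences for estimation, in Zhang and Volgushev (2026). We know of no other proof. The related limit theory of Le, Pham, Rinaldo and Ho (2026) concerns a bounded number of components and also relies on Donsker classes.

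Our contribution is a simpler proof. We bound one function, the Stieltjes transform of $g-g_0$, on one circle. The bound follows from a one-line identity, and Cauchy's formula carries it over to the scores. A single direct limit theorem then gives both halves of the dichotomy.

## 2 Main results

We write $x_+:=\max\{x,0\}$ and use $\|\cdot\|$ for the norm of $L_2(f_0\,\mathrm d\mu)$. The two models are the following.

**(GM)** $p_\theta(x)=(2\pi)^{-1/2}e^{-(x-\theta)^2/2}$, $\mu$ is Lebesgue measure, and $\Theta$ is a bounded subset of $\mathbb R$.

**(PM)** $p_\theta(x)=e^{-\theta}\theta^x/x!$, $\mu$ is counting measure on $\{0,1,\dots\}$, and $\Theta$ is a bounded subset of $(0,\infty)$.

For a class of densities $\mathcal F$ containing $f_0$, the *score set* $\mathcal S$ is defined by
$$
\chi(f,f_0):=\Big\|\frac f{f_0}-1\Big\|,\qquad s_f:=\frac{f/f_0-1}{\chi(f,f_0)},\qquad \mathcal S:=\{s_f:f\in\mathcal F\setminus\{f_0\}\}. \tag{1}
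$$
Unless stated otherwise, $\mathcal F=\{f_g:g\in\mathcal G\}$, and we abbreviate $\chi_g:=\chi(f_g,f_0)$.

**Theorem 2.1** (Zhang and Volgushev, 2025). *Let (GM) or (PM) hold.*

1. *If $g_0$ is finitely discrete, then*
$$
L_n(\mathcal G,g_0)\xrightarrow{\mathcal D}\frac12\sup_{s\in\mathcal S}[(\mathbb G(s))_+]^2, \tag{2}
$$
*where $\mathbb G$ is a separable centered Gaussian process with $\mathbb E[\mathbb G(s)\mathbb G(s')]=\mathbb E[s(X)s'(X)]$. The limit is almost surely finite.*
2. *For every other $g_0$, $L_n(\mathcal G,g_0)\to\infty$ in probability.*

The original statement writes the elements of $\mathcal S$ as series. Section 4.1 checks that this is the same set.

Put $R:=1+\sup_{\theta\in\Theta}|\theta|$ and $\Gamma:=\{z\in\mathbb C:|z|=R\}$. Our main tool is the Stieltjes transform
$$
W_g(z):=\int\frac{\mathrm d(g-g_0)(\theta)}{z-\theta},\qquad z\in\Gamma .
$$

**Lemma 2.1.** *Let (GM) or (PM) hold.*

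*(i) For each polynomial $h$ there is $C_h\in(0,\infty)$ such that $|\int h\,\mathrm d(g-g_0)|\le C_h\chi_g$ for all $g\in\mathcal G$. In particular, $\chi_g=0$ only if $g=g_0$.*

*(ii) If $g_0$ is finitely discrete, there is $C\in(0,\infty)$ such that $|W_g(z)|\le C\chi_g$ for all $g\in\mathcal G$ and $z\in\Gamma$.*

*Remark 2.1.* Part (i) is the Cauchy–Schwarz step in Lemma 4.3 of Zhang and Volgushev (2025). Part (ii) replaces their moment comparison lemma, which has a precursor in Wu and Yang (2020). From their proof we take the non-negative polynomial that vanishes at the atoms of $g_0$. We combine it with the splitting of the Cauchy kernel that underlies Hermite's classical formula for the interpolation error (Davis, 1963).

### 2.1 Divergence of the likelihood ratio test

Divergence needs no special form of the kernel.

**(D)** $g_0$ is not finitely discrete, and $\chi_g>0$ for all $g\neq g_0$.

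**Theorem 2.2.** *If (D) holds, then $L_n(\mathcal G,g_0)\to\infty$ in probability.*

For bounded $\Theta$ this is Theorem 2.2 of Zhang and Volgushev (2025). We keep their idea of perturbing $g_0$ multiplicatively in $K$ directions. Indicators of disjoint sets take the place of their orthogonal polynomials.

### 2.2 Convergence of the LRT in Gaussian and Poisson mixtures

**(C)** $p_\theta(x)=\prod_{l=1}^dp_{\theta_l}(x_l)$, where each factor is a Gaussian or Poisson kernel as above and $\mu$ is the product measure. The set $\Theta$ is bounded, its Poisson coordinates are positive, and $g_0$ is finitely discrete.

**Theorem 2.3.** *If (C) holds, then (2) holds and the limit is almost surely finite.*

This is Theorem 2.3 of Zhang and Volgushev (2025). Only $d=1$ is needed for Theorem 2.1. In that case the proof rests on the formula
$$
\frac{f_g(x)}{f_0(x)}-1=\frac1{2\pi i}\oint_\Gamma W_g(z)\,\frac{p_z(x)}{f_0(x)}\,\mathrm dz. \tag{3}
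$$
The first factor in the integral is bounded by $C\chi_g$, and the second does not depend on $g$.

### 2.3 General theory of the likelihood ratio test for models with linear scores

Now let $\mathcal F\neq\{f_0\}$ be any class of densities that contains the true density $f_0$. We impose three conditions.

**(A1)** $(1-\lambda)f_0+\lambda f\in\mathcal F$ whenever $f\in\mathcal F$ and $\lambda\in[0,1]$.

**(A2)** Each $f\in\mathcal F\setminus\{f_0\}$ vanishes where $f_0$ does, and $0<\chi(f,f_0)<\infty$.

**(H)** There are a real separable Hilbert space $H$, a measurable $H$-valued map $\xi$ with $\mathbb E\|\xi(X)\|_H^4<\infty$, and vectors $w_s$ with $\|w_s\|_H\le1$, such that outside one $f_0\,\mathrm d\mu$-null set
$$
s(x)=\langle w_s,\xi(x)\rangle\qquad\text{for all }s\in\mathcal S .
$$

**Theorem 2.4.** *Assume (A1), (A2) and (H), and let $Z$ be a centered Gaussian element of $H$ with the covariance of $\xi(X)$. Then $\mathbb G(s):=\langle w_s,Z\rangle$ is a bounded separable process with covariance $\mathbb E[s(X)s'(X)]$, and*
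$$
\sup_{f\in\mathcal F}\ell_n(f)-\ell_n(f_0)\xrightarrow{\mathcal D}\frac12\sup_{s\in\mathcal S}[(\mathbb G(s))_+]^2 .
$$

Condition (H) is stronger than the Donsker conditions in the works cited above, but it holds in both of our applications and allows a direct proof. The use of (A1) for the lower bound follows Zhang and Volgushev (2025). For the upper bound we localize by concavity, a standard device (Hjort and Pollard, 1993).

## 3 Conclusions and discussion

The proof is shorter than the original in three ways.

- Formula (3) and Lemma 2.1 replace the orthogonal expansion, the moment induction and the summation of weighted series. In several dimensions they also replace moment tensors and Banach's theorem on their norms.
- One Taylor expansion gives both the upper and the lower bound on the likelihood ratio. No preliminary rate of convergence, Gassiat inequality, or Donsker and Glivenko–Cantelli permanence theorem is needed.
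- The submodels used for divergence are explicit, and identifiability comes from Lemma 2.1(i) for both kernels at once.

The one limit theorem that we quote is the central limit theorem in Hilbert space. The original proof uses it as well, in the form of the Donsker theorem for elliptical classes. Like the original, our argument gives no rate of divergence.

## 4 Supplement

### 4.1 Details on the score set in Theorem 2.1

Fix an atom $\theta_0$ of $g_0$. Set $m_{k,g}:=\int(\theta-\theta_0)^k\,\mathrm dg$ and $q_k:=\partial_\theta^kp_\theta|_{\theta=\theta_0}/p_{\theta_0}$. For fixed $x$ the function $\theta\mapsto p_\theta(x)$ is entire, so its Taylor series at $\theta_0$ converges uniformly on $\Theta$. Integrating this series against $g-g_0$ gives
$$
s_{f_g}=\frac{p_{\theta_0}}{f_0}\sum_{k\ge1}\frac{m_{k,g}-m_{k,g_0}}{k!\,\chi_g}\,q_k .
$$
This is the expression used by Zhang and Volgushev (2025). The same computation with multi-indices applies under (C). The series is not used below.

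### 4.2 Proofs of main results

**Proof of Theorem 2.1.** Part 1 is the case $d=1$ of Theorem 2.3. In part 2, Lemma 2.1(i) gives (D), so Theorem 2.2 applies. ∎

**Proof of Lemma 2.1.** (i) In both models, $\int x^kp_\theta(x)\,\mathrm d\mu(x)$ is a monic polynomial of degree $k$ in $\theta$. Under (GM) this follows from the binomial theorem. Under (PM) it holds because the $k$th factorial moment is $\theta^k$. Hence $h(\theta)=\int Qp_\theta\,\mathrm d\mu$ for some polynomial $Q$. As $\Theta$ is bounded, every $f_g$ has moments of all orders. Fubini's theorem and the Cauchy–Schwarz inequality give
$$
\Big|\int h\,\mathrm d(g-g_0)\Big|=\Big|\int Q\Big(\frac{f_g}{f_0}-1\Big)f_0\,\mathrm d\mu\Big|\le\|Q\|\,\chi_g .
$$
If $\chi_g=0$, then $g$ and $g_0$ have the same moments, so $g=g_0$ by the Weierstrass approximation theorem.

(ii) Let $a_1,\dots,a_J$ be the atoms of $g_0$ and put $P(\theta):=\prod_{j=1}^J(\theta-a_j)^2$. For $z\in\Gamma$ and $\theta\in\Theta$ we have $|z-\theta|\ge1$, and so $|P(z)|\ge1$. Write
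$$
\frac{P(z)}{z-\theta}=\frac{P(z)-P(\theta)}{z-\theta}+\frac{P(\theta)}{z-\theta}. \tag{4}
$$
The first term on the right equals $\sum_{k<2J}z^kh_k(\theta)$ for fixed real polynomials $h_k$. For the second, we use that $P$ is non-negative on $\Theta$ and vanishes $g_0$-almost everywhere:
$$
\Big|\int\frac{P(\theta)}{z-\theta}\,\mathrm d(g-g_0)\Big|=\Big|\int\frac{P(\theta)}{z-\theta}\,\mathrm dg\Big|\le\int P\,\mathrm dg=\int P\,\mathrm d(g-g_0).
$$
Integrating (4) against $g-g_0$ and applying (i), we obtain
$$
|W_g(z)|\le|P(z)W_g(z)|\le\Big(\sum_{k<2J}R^kC_{h_k}+C_P\Big)\chi_g .\qquad ∎
$$

### 4.3 Proof of Theorem 2.2

Fix $K\ge1$. The support of $g_0$ is infinite, so there are disjoint Borel sets $A_0,\dots,A_K$ of positive $g_0$-measure. For $c\in[-1/K,1/K]^K$ define $g_c\in\mathcal G$ by
$$
\mathrm dg_c:=\Big(1+\sum_{k=1}^Kc_k\big(\mathbf 1_{A_k}-g_0(A_k)\big)\Big)\mathrm dg_0 .
$$
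The values of this density on $A_k$ and on $A_0$ differ by $c_k$, so $g_c\ne g_0$ when $c\neq0$. Also $f_{g_c}\le2f_0$, and
$$
\frac{f_{g_c}}{f_0}-1=\sum_{k=1}^Kc_ku_k,\qquad u_k:=\frac{\int_{A_k}p_\theta\,\mathrm dg_0(\theta)}{f_0}-g_0(A_k)\in[-1,1].
$$
By (D), the $u_k$ are linearly independent in $L_2(f_0\,\mathrm d\mu)$. The convex submodel $\{f_{g_c}\}$ therefore satisfies (A1) and (A2), and its score set is the whole unit sphere of their span.

Let the coordinates of $\xi$ be an orthonormal basis of this span. Then (H) holds with $H=\mathbb R^K$, the vectors $w_s$ fill the unit sphere, and $Z\sim N(0,I_K)$. By Theorem 2.4, the likelihood ratio statistic of the submodel converges in distribution to $\frac12Z^\top Z$. This statistic is at most $L_n(\mathcal G,g_0)$, so for every $M$,
$$
\liminf_{n\to\infty}\mathbb P\big(L_n(\mathcal G,g_0)>M\big)\ge\mathbb P\big(\chi^2(K)>2M\big).
$$
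(If a general kernel makes $L_n(\mathcal G,g_0)$ non-measurable, read inner probability on the left.) The right side tends to one as $K\to\infty$. ∎

### 4.4 Proof of Theorem 2.3

We check the conditions of Theorem 2.4. Condition (A1) holds because $\mathcal G$ is convex.

**The case $d=1$.** The function $z\mapsto p_z(x)$ is entire, so Cauchy's formula gives $p_\theta(x)=\frac1{2\pi i}\oint_\Gamma\frac{p_z(x)}{z-\theta}\,\mathrm dz$ for $\theta\in\Theta$. Integrating against $g-g_0$ and dividing by $f_0(x)>0$ proves (3).

Let $\sigma$ be the uniform probability measure on $\Gamma$, so that $\mathrm dz/(2\pi i)=z\,\mathrm d\sigma(z)$. Let $H$ be the space of complex-valued functions in $L_2(\sigma)$, with the real inner product $\langle v,v'\rangle:=\operatorname{Re}\int\bar v\,v'\,\mathrm d\sigma$. With $C$ from Lemma 2.1(ii), define
$$
\xi(x)(z):=C\,z\,\frac{p_z(x)}{f_0(x)} .
$$
This map is continuous in $x$, and (3) reads
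$$
\frac{f_g(x)}{f_0(x)}-1=\big\langle\overline{W_g}/C,\ \xi(x)\big\rangle. \tag{5}
$$

For an atom $a$ of $g_0$ we have $f_0\ge g_0(\{a\})\,p_a$. The ratio $p_z(x)/p_a(x)$ equals
$$
e^{(z-a)x-(z^2-a^2)/2}\ \text{ under (GM)},\qquad (z/a)^xe^{a-z}\ \text{ under (PM)}.
$$
Hence $\|\xi(x)\|_H\le e^{b(1+|x|)}$ for some constant $b$. Since $X$ has all exponential moments, $\mathbb E\|\xi(X)\|_H^4<\infty$.

Now (5) gives $\chi_g<\infty$, and Lemma 2.1(i) gives $\chi_g>0$ for $g\ne g_0$. This is (A2). Dividing (5) by $\chi_g$ gives (H) with $w_s=\overline{W_g}/(C\chi_g)$, where $g$ is any mixing distribution with score $s$. Indeed, $\|w_s\|_H\le1$ by Lemma 2.1(ii).

**The case $d>1$** (not needed for Theorem 2.1). Use Cauchy's formula in each coordinate. The circle becomes the torus $\Gamma^d$, the factor $z$ in $\xi$ becomes $\prod_lz_l$, and
$$
W_g(z):=\int\prod_{l=1}^d(z_l-\theta_l)^{-1}\,\mathrm d(g-g_0)(\theta).
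$$
The bound on $\xi$ follows by multiplying over coordinates. So does the representation $h=\int Qp_\theta\,\mathrm d\mu$ for monomials $h$, and with it Lemma 2.1(i).

For Lemma 2.1(ii), put $P_l(t):=\prod_j(t-a_{j,l})^2$ and $P(\theta):=\sum_lP_l(\theta_l)$. Multiplying the identities (4) for $P_1,\dots,P_d$ gives
$$
\prod_l\frac{P_l(z_l)}{z_l-\theta_l}=\prod_l\frac{P_l(z_l)-P_l(\theta_l)}{z_l-\theta_l}+\rho_z(\theta).
$$
The first term on the right is a polynomial in $(z,\theta)$. By (i), its integral against $g-g_0$ is bounded on $\Gamma^d$ by a constant times $\chi_g$.

Each of the $2^d-1$ terms of $\rho_z$ is a product of bounded factors, at least one of which is some $P_l(\theta_l)/(z_l-\theta_l)$. Hence $|\rho_z|\le C'P$ on $\Theta$, uniformly in $z\in\Gamma^d$. Since $P$ vanishes at the atoms of $g_0$,
$$
\Big|\int\rho_z\,\mathrm d(g-g_0)\Big|\le C'\int P\,\mathrm d(g-g_0)\le C'C_P\chi_g .
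$$
As $|\prod_lP_l(z_l)|\ge1$, part (ii) follows. The rest of the proof is unchanged. ∎

### 4.5 Proof of Theorem 2.4

We use the central limit theorem in the following form (van der Vaart and Wellner, 1996, Section 1.8). Let $Y_1,Y_2,\dots$ be i.i.d. centered elements of a real separable Hilbert space, with finite second moment. Then $n^{-1/2}\sum_{i\le n}Y_i$ has the same second moment as $Y_1$, and it converges in distribution to a centered Gaussian element with the covariance of $Y_1$.

Write $L_n:=\sup_{f\in\mathcal F}\ell_n(f)-\ell_n(f_0)$ and $\xi_i:=\xi(X_i)$. Set
$$
Z_n:=\frac1{\sqrt n}\sum_{i=1}^n(\xi_i-\mathbb E\xi_1),\qquad V_n:=\frac1n\sum_{i=1}^n\big(\xi_i\otimes\xi_i-\mathbb E[\xi_1\otimes\xi_1]\big).
$$
Then $Z_n\xrightarrow{\mathcal D}Z$. In the Hilbert tensor product $H\otimes H$, the second moment identity gives $\mathbb E\|V_n\|_{H\otimes H}^2\le\mathbb E\|\xi_1\|_H^4/n$. By (A2), every score satisfies $\mathbb Es(X)=0$ and $\mathbb Es(X)^2=1$. Therefore
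$$
\frac1{\sqrt n}\sum_{i=1}^ns(X_i)=\langle w_s,Z_n\rangle,\qquad \frac1n\sum_{i=1}^ns(X_i)^2=1+\langle w_s\otimes w_s,V_n\rangle. \tag{6}
$$

The process $\mathbb G(s)=\langle w_s,Z\rangle$ has the stated covariance and is bounded by $\|Z\|_H$. Choose $f_1,f_2,\ldots\in\mathcal F\setminus\{f_0\}$ such that the vectors $w_j:=w_{s_{f_j}}$ are dense in $\{w_s:s\in\mathcal S\}$. Convergence of the vectors implies convergence both of the scores in $L_2$ and of the values of $\mathbb G$, so $\mathbb G$ is separable. Similarly $L_n$ is measurable, because $\ell_n(f)-\ell_n(f_0)$ depends continuously on the point $\chi(f,f_0)w_{s_f}$ of the separable space $H$.

Define
$$
\Phi(v):=\frac12\sup_{s\in\mathcal S}\langle w_s,v\rangle_+^2,\qquad\Phi_m(v):=\frac12\max_{j\le m}\langle w_j,v\rangle_+^2 .
$$
These functions are continuous on $H$, since their square roots are Lipschitz, and $\Phi_m\uparrow\Phi$.

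**Expansion.** For $s\in\mathcal S$ and $t\ge0$ let
$$
\Lambda_s(t):=\sum_{i=1}^n\log\Big(1+\frac{t\,s(X_i)}{\sqrt n}\Big),
$$
with $\log y:=-\infty$ for $y\le0$. This function is concave in $t$ and vanishes at $0$. Moreover $\ell_n(f)-\ell_n(f_0)=\Lambda_{s_f}(\sqrt n\,\chi(f,f_0))$. Put
$$
T:=n^{1/8},\qquad\varepsilon_n:=T^2\|V_n\|_{H\otimes H}+\frac{T^3}{n^{3/2}}\sum_{i=1}^n\|\xi_i\|_H^3 .
$$
Then $\mathbb E\varepsilon_n=O(n^{-1/8})$. Hence the event $\{\varepsilon_n\le1/8,\ \|Z_n\|_H\le T/4\}$ has probability tending to one, and we work on this event.

For $t\le T$, the numbers $y_i:=t\,s(X_i)/\sqrt n$ satisfy $\sum_i|y_i|^3\le1/8$, so $|y_i|\le1/2$. In that range $|\log(1+y)-y+y^2/2|\le|y|^3$. Summing over $i$ and using (6) gives
$$
\Big|\Lambda_s(t)-t\langle w_s,Z_n\rangle+\frac{t^2}2\Big|\le\varepsilon_n\qquad\text{for all }s\in\mathcal S,\ 0\le t\le T. \tag{7}
$$

**Upper bound.** By (7), $\Lambda_s(T)\le T^2/4-T^2/2+1/8<0$. Concavity then forces $\Lambda_s(t)<0$ for all $t\ge T$. For $t\le T$ we use (7) together with $\sup_{t\ge0}(ty-t^2/2)=y_+^2/2$. This yields
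$$
L_n\le\Phi(Z_n)+\varepsilon_n. \tag{8}
$$

**Lower bound.** Fix $m$, and take $n$ so large that $T\le\sqrt n\,\chi(f_j,f_0)$ for all $j\le m$. By (A1), the density $f_0\,(1+t\,s_{f_j}/\sqrt n)$ then lies in $\mathcal F$ for all $j\le m$ and $0\le t\le T$. Taking $t=\langle w_j,Z_n\rangle_+\le T$ in (7) gives
$$
L_n\ge\Phi_m(Z_n)-\varepsilon_n. \tag{9}
$$

**Conclusion.** By (8), (9), and the continuous mapping, Slutsky and portmanteau theorems, for every $y\in\mathbb R$ and every $m$,
$$
\mathbb P(\Phi(Z)<y)\le\liminf_{n\to\infty}\mathbb P(L_n\le y)\le\limsup_{n\to\infty}\mathbb P(L_n\le y)\le\mathbb P(\Phi_m(Z)\le y).
$$
As $m\to\infty$, the right side decreases to $\mathbb P(\Phi(Z)\le y)$. Hence $L_n\xrightarrow{\mathcal D}\Phi(Z)=\frac12\sup_{s\in\mathcal S}[(\mathbb G(s))_+]^2$. ∎
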